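# Robust Lot-Sizing with Updated Histograms: How Fast Must the Window Grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust lot-sizing model of Klabjan, Simchi-Levi and Song lets an adversary choose any demand distribution that passes a chi-square test against a histogram, and it lets realized demand enter that histogram. The adversary thus produces the data against which its later choices are tested. We determine what this feedback costs when demand takes finitely many integer values, orders are in whole units, costs are stationary and undiscounted, the test threshold is fixed, and the initial sample size $n$ and the horizon $T$ both grow.

If the true problem has no ties between ordering decisions, we obtain a first-order expansion of the robust value, with or without a fixed ordering cost. In that case, with no fixed cost and $T\gg n$, retaining every observation doubles the premium charged by a histogram that is never updated. If period $t$ uses the last $n_t$ observations and the window never shortens, the robust value per period is consistent when $\sum_{t\le T}n_t^{-3/2}\to0$. For nondegenerate instances with $\log T=o(\sqrt n)$, this condition is also necessary. In the same range of horizons we identify the limit, which for a moving window and $T\gg n^{3/2}$ does not depend on the true distribution. The ordering decisions last much longer. With a bounded stock range, their regret is $O(1+T/\sqrt n)$ up to a horizon exponential in $n$, and it can be linear at a larger exponential horizon.

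## 1. Introduction

A manager who fits a demand distribution to a histogram usually refits it as new sales arrive. Klabjan et al. (2013) build this practice into a minimax lot-sizing model. In each period, an adversary selects a distribution that passes the chi-square test against the current histogram. The histogram may accumulate all realized demand, or it may keep only the latest observations. They prove that a state-dependent $(s,S)$ policy is optimal. They also prove that the robust value converges to the true optimal cost over a fixed horizon, and they give a rate of $1/\sqrt n$ for histograms that are not updated.

Updating has two effects inside this dynamic program. More observations make the test stricter. However, the new observations are drawn from distributions chosen by the adversary, so every distortion that passes the test also moves the center of all later tests. We ask which effect prevails, and for how long the robust value continues to reflect the original data. An analysis with a fixed horizon cannot settle this, because a bounded number of observations barely changes a large histogram.

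We work with finitely many integer demand values and stationary undiscounted costs, and we make three contributions.

First, we expand the robust value when the true problem has no ties (Theorem 3.1). Each distortion is charged once when it occurs and again for every later observation that inherits it. Without a fixed ordering cost, the premium of a cumulative histogram, relative to one that is never updated, tends to
$$\frac{2\sqrt{1+a}}{1+\sqrt{1+a}}\qquad\text{as }T/n\to a>0 .$$
Learning therefore makes the model more conservative, by a factor that increases to two. We also find the unique threshold schedule that removes this inflation.

Second, we characterize consistency (Theorem 4.2). Let $n_t$ be the window length in period $t$. The robust value per period converges to the true one if $\sum_{t\le T}n_t^{-3/2}\to0$. The converse holds for nondegenerate instances with $\log T=o(\sqrt n)$. For such horizons, the limit is the value of a deterministic control problem over demand distributions (Theorem 4.1). A moving window begins to fail when $T$ is of order $n^{3/2}$. Well beyond that order, the model reports the cost of the most expensive distribution on the bins, however small the fixed positive threshold is.

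Third, we show that the ordering decisions outlast the value. Under the true distribution and with a bounded stock range, the robust policy has regret $O(1+T/\sqrt n)$ up to a horizon exponential in $n$ (Theorem 5.1). An example shows that this exponential order cannot be improved (Proposition 5.1). The failure at $n^{3/2}$ therefore concerns uses of the value itself, such as budgeting or comparing supply contracts.

Section 2 formulates the model and Section 3 derives the expansion. Section 4 treats long horizons, with the main proof in Appendix A. Section 5 evaluates the robust policy, and Section 6 discusses limitations. We first review related work.

### 1.1 Literature Review

Ambiguity sets based on divergences and goodness-of-fit tests were developed further by Ben-Tal et al. (2013) and Bertsimas et al. (2018). For a small divergence ball with a fixed center, the robust premium is proportional to a standard deviation. This is shown by Lam (2016) and Duchi et al. (2021), and related limit theorems appear in Blanchet and Shapiro (2023). Wang and Zhang (2026) apply the expansion to a robust Bellman operator. Our Lemma 3.2 is a version of this known fact. Our results concern centers that the adversary moves.

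The closest control framework is adaptive robust control, due to Bielecki et al. (2019) and extended to empirical distributions by Bayraktar and Chen (2022). There, too, confidence regions are updated within the Bellman recursion, and their shrinkage is the motivation for updating. Yanç (2026) studies the consequences of rebuilding an ambiguity set around a new estimate, and Mueller et al. (2026) study the loss of robustness when ambiguity vanishes over time. We are not aware of a joint analysis in sample size and horizon that gives the premium or the consistency criterion obtained here.

That admissible samples can drag an estimator is known from work on data poisoning. Kloft and Laskov (2012) consider an attacker who inserts points within a fixed distance of a running centroid. After $t$ insertions, the displacement is logarithmic in $t$ with unlimited memory, a result they attribute to Nelson and Joseph, and is $t/n$ radii with memory $n$. A radius of order $n^{-1/2}$ in the latter formula suggests the exponent $3/2$. Our adversary controls only the distribution of its samples, faces a constraint whose shape changes with the histogram, and plays against an inventory controller.

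In inventory theory, Qin et al. (2026) separate the sample sizes needed for valuation and for policy learning under independent demand. Our separation has a different cause, namely feedback within the model. Xin and Goldberg (2022) find that worst-case martingale demand can be absorbed at zero, and a similar obsolescence effect drives Proposition 5.1.

We borrow three further ideas. With threshold zero, the demand process is a Pólya urn, and urns with finite memory appear in Alajaji and Fuja (1994). Tracing observations along ancestral lines follows the seed bank model of Kaj et al. (2001). Averaging through a Poisson equation is standard in stochastic approximation (Benveniste et al. 1990).

## 2. Formulation of Robust Lot-Sizing with Updated Histograms

Demand takes the integer values $0\le D_1<\dots<D_M$, where $M\ge2$. Let $\mathcal S$ be the simplex of distributions on these values. The data $d_{1-n},\dots,d_0$ are independent draws from a distribution $p$ with $p_{\min}=\min_ip_i>0$. The demand in period $t\ge1$ is $d_t$. We write $X_t\in\mathbb R^M$ for the indicator vector of $d_t$, $|\cdot|$ for the Euclidean norm, and $\sigma_P(f)$ for the standard deviation of $f\in\mathbb R^M$ under $P$.

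A *window rule* is a deterministic sequence $(n_t)_{t\ge1}$ with $n_1=n$ and $n_{t+1}-n_t\in\{0,1\}$. We set $n_t=n$ for $t\le0$. The window and the histogram of period $t$ are
$$W_t=\{t-n_t,\dots,t-1\},\qquad \hat p_t=\frac1{n_t}\sum_{k\in W_t}X_k .$$
The two rules suggested by Klabjan et al. (2013) are the *cumulative* rule $n_t=n+t-1$ and the *moving* rule $n_t=n$. As a benchmark we also use the *frozen* histogram $\hat p_t=\hat p_1$.

The chi-square test with threshold $\chi_t^2=n_t\varepsilon_t^2$ accepts the set
$$\mathcal P_t=\Big\{P\in\mathcal S:\ \sum_i\frac{(P_i-\hat p_{t,i})^2}{P_i}\le\varepsilon_t^2\Big\},$$
where $0/0=0$. Fix $\chi>0$. The *standard radii* $\varepsilon_t=\chi/\sqrt{n_t}$ correspond to a constant threshold. Unless standard radii are specified, we allow any deterministic nonincreasing sequence with $0\le\varepsilon_t\le\chi/\sqrt{n_t}$. The definitions and the Cauchy–Schwarz inequality give, for $P\in\mathcal P_t$,
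$$|\hat p_{t+1}-\hat p_t|\le 2/n,\qquad |P-\hat p_t|\le\varepsilon_t,\qquad \langle f,P-\hat p_t\rangle\le\varepsilon_t\sigma_P(f). \tag{1}$$

In period $t$, the net inventory $x_t$ is raised to a level $y_t\ge x_t$, and $x_{t+1}=y_t-d_t$. The level belongs to an integer range $\mathcal Y=\{y_{\min},\dots,y_{\max}\}$ containing $0$. All states, including $x_1$, lie in $\{y_{\min}-D_M,\dots,y_{\max}\}$. The fixed and unit ordering costs are $K,c\ge0$. The holding and backorder cost is $H(z)=hz^++bz^-$ with $h,b>0$. Writing $\mathbf d_t$ for the history before period $t$, the optimality equation is
$$V_t(x,\mathbf d_t)=\min_{y\in\mathcal Y,\,y\ge x}\Big\{K\mathbf 1_{y>x}+c(y-x)+\max_{P\in\mathcal P_t}\sum_iP_i\big[H(y-D_i)+V_{t+1}(y-D_i,[\mathbf d_t,D_i])\big]\Big\}, \tag{2}$$
with $V_{T+1}=0$. The *robust value* $V=V_1(x_1,\mathbf d_1)$ is a function of the data. Let $\bar V$ be the optimal expected cost when demands are independent with distribution $p$.

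For a law of the demand sequence, let $P_t$ be the conditional distribution of $d_t$ given $\mathbf d_t$. The law is *admissible* if $P_t\in\mathcal P_t$ always. By Iyengar (2005, Theorem 2.1), $V_t$ is the minimum over deterministic policies of the maximum expected cost over admissible laws. A policy that attains the minimum in (2) everywhere is optimal from every state. We call it a *robust policy*.

Throughout, $C$ denotes a positive constant that may change from line to line. It may depend on the costs, the demand values, $\mathcal Y$, $p$ and $\chi$, but not on $n$, $T$, the window rule or the radii. The expectation $E$ includes the data, and $E'$ is conditional on the data.

The first lemma shows that a wide enough range $\mathcal Y$ is immaterial for our results on the value.

**Lemma 2.1.** *If $y_{\min}\le-K/b$ and $y_{\max}\ge D_M+(K+bD_M)/h$, then allowing all integer levels changes $V$ and $\bar V$ by at most $C$.*

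*Proof.* See the Online Supplement. □

We often switch from one policy to another. A policy with levels $y_t'$ *follows* one with levels $y_t$ if $y'_t=\max(x'_t,y_t)$ on the same demand path. It places no order until $x'_t\le y_t$, and from then on the two levels agree. This happens no later than the *depletion time*, defined as the number of periods needed for total demand to reach $y_{\max}-y_{\min}$.

Let $\kappa(P)$ be the probability of a positive demand under $P$. Let $v_\ell(x,P)$ be the optimal $\ell$-period cost from state $x$ under independent demands with distribution $P$.

**Lemma 2.2.** *There is a continuous function $g$ on $\mathcal S$ with $0\le g\le C\kappa$ such that $|v_\ell(x,P)-\ell g(P)|\le C/\kappa(P)$ whenever $\kappa(P)>0$.*

*Proof.* Following an optimal policy from another state shows that $\max_xv_\ell-\min_xv_\ell\le C/\kappa(P)$. The maximum is subadditive in $\ell$ and the minimum is superadditive. After division by $\ell$ they therefore have a common limit $g(P)$, and $\min_xv_\ell\le\ell g(P)\le\max_xv_\ell$. The convergence is locally uniform on $\{\kappa>0\}$, so $g$ is continuous there. The rule $y=\max(x,0)$ gives $g\le C\kappa$. Setting $g=0$ where $\kappa=0$ thus preserves continuity. □

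**Lemma 2.3.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. If $\kappa(\hat p_t)\ge\eta$, then under every admissible law the conditional expectation of the depletion time from period $t$, truncated at the horizon, is at most $C_\eta(1+Te^{-n/C_\eta})$.*

*Proof.* We may assume that $n$ is large. The quantity $\kappa(\hat p_t)$ changes by at most $1/n$ per period. By (1), each of the next $\lfloor\eta n/4\rfloor$ demands is positive with conditional probability at least $\eta/2$. Over these periods, the depletion time is dominated by a negative binomial variable, which has a finite mean and an exponential tail. □

A finite Markov decision process whose optimal average cost does not depend on the initial state has a solution to its average-cost optimality equation (Puterman 1994, Chapter 9). By Lemma 2.2, there is thus a function $w$ with
$$g(p)+w(x)=\min_{y\in\mathcal Y,\,y\ge x}\big\{K\mathbf 1_{y>x}+c(y-x)+\langle U(y),p\rangle\big\},\qquad U_i(y)=H(y-D_i)+w(y-D_i). \tag{3}$$
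Let $y^*(x)$ be a minimizer. Let $\Delta_t\ge0$ be the amount by which the expression in braces at $(x_t,y_t)$ exceeds its minimum. The cost of period $t$ equals
$$g(p)+w(x_t)-w(x_{t+1})+\Delta_t+\langle U(y_t),X_t-p\rangle .$$
Hence, for any policy, any law and any interval $I$ of periods, conditionally on the history before $I$,
$$E[\text{cost over }I]=|I|\,g(p)+O(1)+\sum_{t\in I}E\big[\Delta_t+\langle U(y_t),P_t-p\rangle\big]. \tag{4}$$
In particular, $\bar V=Tg(p)+O(1)$.

We call $p$ *regular* if $w$ can be chosen so that $y^*(x)$ is unique for every $x$ and is an $(s,S)$ rule. This is what we mean by the absence of ties. Under such a rule the level $S$ is reached from every state, so the levels have a unique stationary distribution $\nu$. Define
$$\bar U=\sum_y\nu(y)U(y),\qquad \sigma=\sigma_p(\bar U),\qquad \Phi(\lambda)=\sum_y\nu(y)\,\sigma_p\big(U(y)+\lambda\bar U\big).$$
We call $p$ *nondegenerate* if it is regular and $\sigma>0$. Since $\sigma_p$ is a seminorm,
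$$(1+\lambda)\sigma\le\Phi(\lambda)\le\Phi(0)+\lambda\sigma\qquad(\lambda\ge0). \tag{5}$$

When $K=0$, regularity holds whenever $b/(b+h)$ is not a partial sum of $p$. In that case $\nu$ is concentrated at the base-stock level $S$. Then $\Phi(\lambda)=(1+\lambda)\sigma$, and $\sigma$ is the standard deviation of $cD+H(S-D)$.

## 3. Properties of the Robust Value

For $t\ge1$, let $u_t=P_t-\hat p_t$ be the adversary's distortion and let $\xi_t=X_t-P_t$. For $t\le0$, let $u_t=0$ and $\xi_t=X_t-p$. The $\xi_t$ are martingale differences.

Without distortion, the demand in period $t$ copies an observation chosen uniformly from $W_t$. Accordingly, the *ancestral line* of $t$ starts at $t$, jumps from each $j\ge1$ to a uniform element of $W_j$, and stops when it reaches the data. Let $r_{tk}$ be the probability that it visits $k$. Since $X_t=\hat p_t+u_t+\xi_t$, induction gives
$$\hat p_t-p=\sum_{k<t}r_{tk}(\xi_k+u_k)\qquad(t\ge1). \tag{6}$$

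**Lemma 3.1.** *For every window rule and every $t\ge1$, we have $r_{tk}\le e/n_{k+1}$ for $k<t$, and $r_{tk}\ge1/n_{k+1}$ for $1\le k<t$. The limits $\rho_k=\lim_{t\to\infty}r_{tk}$ exist and satisfy*
$$\sum_{k<t}(r_{tk}-\rho_k)^2\le\frac Cn,\qquad \sum_{k<t}\frac{|r_{tk}-\rho_k|}{\sqrt{n_k}}\le\frac C{\sqrt n}.$$

*Proof.* See the Online Supplement. □

The expected number of descendants of observation $k$ within the horizon is
$$\lambda_k=\sum_{t=\max(k+1,1)}^Tr_{tk}.$$
We also define
$$\Gamma_T=\sum_{t=1}^Tn_t^{-3/2},\qquad \delta=n^{-1/2}+\Gamma_T,\qquad \beta_t=|\hat p_t-p|+\varepsilon_t .$$
Lemma 3.1 gives $\sum_{1\le k<t}r_{tk}\varepsilon_k\le e\chi\Gamma_T$ and $\sum_{k<t}r_{tk}^2\le e^2(1/n+\Gamma_T/\sqrt n)\le e^2\delta^2$ for $t\le T$. By (6), every admissible law therefore satisfies
$$|P_t-p|\le\beta_t,\qquad E\beta_t^2\le C\delta^2,\qquad \sum_{t=1}^T\varepsilon_t(1+\lambda_t)\le CT\delta. \tag{7}$$

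The next lemma evaluates one move of the adversary. The one after it averages over the ordering cycle.

**Lemma 3.2.** *For every $f\in\mathbb R^M$,*
$$\Big|\max_{P\in\mathcal P_t}\langle f,P-\hat p_t\rangle-\varepsilon_t\sigma_p(f)\Big|\le\varepsilon_t\sigma_p(f)\,\beta_t/p_{\min}.$$

*Proof.* Every $P\in\mathcal P_t$ has $P_i\le(1+\beta_t/p_{\min})p_i$, so (1) gives the upper bound. For the lower bound, we may assume that $\sigma_p(f)>0$ and $\theta=1-\beta_t/p_{\min}>0$. Take
$$u_i=\theta\varepsilon_tp_i\big(f_i-\langle f,p\rangle\big)/\sigma_p(f).$$
Then $|u|\le\varepsilon_t$, and $P=\hat p_t+u$ has $P_i\ge p_i-\beta_t\ge\theta p_i$. Hence $\sum_iu_i^2/P_i\le\theta\varepsilon_t^2$, so $P\in\mathcal P_t$. Finally, $\langle f,u\rangle=\theta\varepsilon_t\sigma_p(f)$. □

**Lemma 3.3.** *Let $p$ be regular. Let $\phi_t$ be functions on $\mathcal Y$, determined by $\mathbf d_t$, with $\sum_y\nu(y)\phi_t(y)=0$. Under any policy and any law,*
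$$\Big|E'\sum_{t\le T}\phi_t(y_t)\Big|\le C\,E'\Big[\max_{t\le T}|\phi_t|+\sum_{t<T}|\phi_{t+1}-\phi_t|+\sum_{t\le T}|\phi_t|\big(|P_t-p|+\mathbf 1_{\Delta_t>0}\big)\Big].$$

*Proof.* The chain governed by $y^*$ and $p$ has one recurrent class. Hence the Poisson equation
$$\psi_t(x)-\sum_ip_i\psi_t\big(y^*(x)-D_i\big)=\phi_t\big(y^*(x)\big)$$
has a solution that is linear in $\phi_t$. By regularity, $y_t=y^*(x_t)$ when $\Delta_t=0$. Thus $\phi_t(y_t)$ differs from $\psi_t(x_t)-E[\psi_t(x_{t+1})\mid\mathbf d_t]$ by at most $C|\phi_t|(|P_t-p|+\mathbf 1_{\Delta_t>0})$. Take expectations and sum by parts. □

**Theorem 3.1.** *For every window rule, $E|V-\bar V|\le C(1+T\delta)$. If $p$ is regular, then*
$$V=Tg(p)+\sum_{k\le0}\lambda_k\langle\bar U,X_k-p\rangle+\sum_{t=1}^T\varepsilon_t\Phi(\lambda_t)+\mathcal R,\qquad E|\mathcal R|\le C(1+T\delta^2). \tag{8}$$
*Both statements also hold for the frozen histogram, with $\delta=n^{-1/2}$, $\lambda_k=T/n$ for $k\le0$, and $\lambda_k=0$ for $k\ge1$.*

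The first sum in (8) is sampling error and has mean zero. We call the second sum the *premium*.

*Proof.* For the first statement, bound $V$ from above by using the rule $y^*$, and from below by using the law with $u_t=0$. In both cases apply (4) and (7).

Now let $p$ be regular, and fix a policy and an admissible law. Denote the first sum in (8) by $\Lambda$. By (6),
$$E'\sum_t\langle\bar U,\hat p_t-p\rangle=\Lambda+E'\sum_t\lambda_t\langle\bar U,u_t\rangle .$$
Define $f_t=U(y_t)+\lambda_t\bar U$, $G_t=\varepsilon_t\sigma_p(f_t)-\langle f_t,u_t\rangle$, and
$$\phi_t(y)=\langle U(y)-\bar U,\hat p_t-p\rangle+\varepsilon_t\big[\sigma_p(U(y)+\lambda_t\bar U)-\Phi(\lambda_t)\big].$$
Then (4) becomes
$$E'[\text{cost}]=Tg(p)+\Lambda+\sum_t\varepsilon_t\Phi(\lambda_t)+E'\sum_t\big[\Delta_t-G_t+\phi_t(y_t)\big]+O(1). \tag{9}$$

We first bound the terms $\phi_t(y_t)$. The bracket in the definition of $\phi_t$ is bounded and Lipschitz as a function of $\lambda_t\ge0$. Since the radii are monotone, (1) gives
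$$|\phi_t|\le C\beta_t,\qquad \sum_t|\phi_{t+1}-\phi_t|\le C\Big(1+\frac Tn+\sum_t|\lambda_{t+1}-\lambda_t|\Big).$$
Splitting an ancestral line at its last point before $k$ yields
$$\lambda_k=\sum_{1\le j\le T:\ k\in W_j}\frac{1+\lambda_j}{n_j}.$$
Each $W_j$ is an interval, so each summand enters and leaves this sum at most once as $k$ increases. Since $\lambda_j\le eT/n_j$,
$$\sum_t|\lambda_{t+1}-\lambda_t|\le2\sum_{j=1}^T\frac{1+\lambda_j}{n_j}\le CT\delta^2 .$$
The positive values of $\Delta_t$ are bounded away from zero. Hence a term $C\beta_t\mathbf 1_{\Delta_t>0}$ is at most $\Delta_t/2$ plus a constant multiple of $\beta_t^2$. Lemma 3.3 now gives
$$\Big|E'\sum_t\phi_t(y_t)\Big|\le\frac12E'\sum_t\Delta_t+C\Big(1+T\delta^2+E'\sum_t\beta_t^2\Big). \tag{10}$$

For the upper bound on $V$, take the rule $y^*$ and its worst admissible law. Then $\Delta_t=0$, and Lemma 3.2 gives $-G_t\le C\varepsilon_t(1+\lambda_t)\beta_t$.

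For the lower bound, take a robust policy and the admissible law that maximizes $\langle f_t,u_t\rangle$ in every period. Lemma 3.2 gives $G_t\le C\varepsilon_t(1+\lambda_t)\beta_t$, and the terms $\Delta_t$ in (9) absorb those in (10).

In both cases, (7) shows that the remaining errors have expectation at most $C(1+T\delta^2)$. For the frozen histogram, (6) holds with $r_{tk}=1/n$ for $k\le0$ and $r_{tk}=0$ for $1\le k<t$, and the same proof applies. □

### 3.1 Cumulative and Moving Histograms

In this subsection $p$ is regular, the radii are standard, $n\to\infty$ and $T/\sqrt n\to\infty$.

**Corollary 3.1.** *Under the cumulative rule with $T/n\to a\in[0,\infty]$,*
$$\sqrt n\,(V-\bar V)/T\ \Rightarrow\ N\big(\chi A(a),\sigma^2\big),\qquad A(a)=\frac1a\int_0^a\Phi\Big(\frac{a-v}{1+v}\Big)\frac{dv}{\sqrt{1+v}},$$
*where $A(0)=\Phi(0)$ and $A(\infty)=2\sigma$. For the frozen histogram the limit is $N(\chi\Phi(0),\sigma^2)$. If $K=0$, then $\Phi(0)=\sigma$ and*
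$$A(a)=\frac{2\sqrt{1+a}}{1+\sqrt{1+a}}\;\sigma .$$

*Proof.* Under the cumulative rule, $r_{tk}=1/n$ for $k\le0$ and $r_{tk}=1/(n+k)$ for $1\le k<t$. Thus $\lambda_k=T/n$ for $k\le0$, and $\lambda_t=(T-t)/(n+t)$ for $t\ge1$. Also $\delta\le4/\sqrt n$, so the remainder in (8) is negligible. The central limit theorem applies to the first sum.

For finite $a$, the scaled premium is a Riemann sum. For $a=\infty$, (5) lets us replace $\Phi(\lambda_t)$ by $\lambda_t\sigma$, because $\sum_t\varepsilon_t=o(T/\sqrt n)$. The limit is then $\chi\sigma\int_0^\infty(1+v)^{-3/2}dv=2\chi\sigma$. The frozen case is immediate from (8), and the formula for $K=0$ follows by integration. □

Suppose that $K=0$ and $\sigma>0$, and let $\mathcal N$ be the standard normal distribution function. The probability that $V\ge\bar V$ tends to $\mathcal N(\chi)$ for the frozen histogram. It tends to $\mathcal N(2\chi)$ for the cumulative histogram with $T\gg n$. In this sense, updating quadruples the threshold $\chi^2$.

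For the moving rule, let $R(v)$ be the expected number of partial sums of independent uniform variables on $[0,1]$ that do not exceed $v$. Thus $R(v)=e^v-1$ for $v\le1$.

**Corollary 3.2.** *Under the moving rule with $T/n\to a\in(0,\infty)$,*
$$\sqrt n\,(EV-\bar V)/T\to\frac\chi a\int_0^a\Phi(R(v))\,dv .$$
*If $n\ll T\ll n^{3/2}$, then $n^{3/2}(V-\bar V)/T^2\to\chi\sigma$ in probability.*

*Proof.* The jumps of an ancestral line are independent and uniform on $\{1,\dots,n\}$. So $\lambda_t$ is the expected number of renewals by time $T-t$. It is at most $eT/n$, and it converges to $R(v)$ when $(T-t)/n\to v$. The first claim follows from (8) and bounded convergence.

For the second claim, Wald's identity gives $\lambda_t=2(T-t)/(n+1)+O(1)$. By (5), the premium is $\chi\sigma T^2/((n+1)\sqrt n)+O(T/\sqrt n)$. The first sum in (8) has standard deviation $O(T/\sqrt n)$. Both this and $1+T\delta^2$ are $o(T^2/n^{3/2})$. □

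For example, with $K=0$ and $T=n$, the moving rule multiplies the frozen premium by $e-1$.

### 3.2 Recalibration of the Test

The inflation disappears if the radius is proportional to the share of original data in the window.

**Proposition 3.1.** *Let $p$ be nondegenerate and $K=0$. For any window rule, the premium equals the frozen premium $T\chi\sigma/\sqrt n$ for every $T$ if and only if*
$$\varepsilon_t=\frac\chi{\sqrt n}\cdot\frac{|\{k\in W_t:k\le0\}|}{n_t}\qquad\text{for all }t .$$

*Proof.* The premium is $\sigma\sum_{t\le T}m_t$, where $m_t=\varepsilon_t+\sum_{1\le k<t}r_{tk}\varepsilon_k$. Conditioning on the first jump of the ancestral line gives
$$m_t=\varepsilon_t+\frac1{n_t}\sum_{k\in W_t,\ k\ge1}m_k .$$
The requirement is that $m_t=\chi/\sqrt n$ for all $t$, which is equivalent to the stated formula. These radii are nonincreasing and at most $\chi/\sqrt{n_t}$, so Theorem 3.1 covers them. □

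For the cumulative rule, the threshold is $\chi_t^2=\chi^2n/n_t$. The radius then decays like $1/n_t$, as the imprecision does in the Dirichlet model of Walley (1996).

## 4. Robust Models over Long Horizons

The expansion (8) is uninformative once $\Gamma_T$ is of order one, because the histogram can then leave the vicinity of $p$. In this section the radii are standard and $n,T\to\infty$. The window rule may vary with $n$.

We measure the adversary's accumulated influence by the clock
$$\tau_0=0,\qquad \tau_t=\sum_{k=1}^t\rho_k\varepsilon_k .$$
By Lemma 3.1,
$$\chi\Gamma_t/2\le\tau_t\le e\chi\Gamma_t. \tag{11}$$
Let $\mu_n$ be the empirical distribution of $\tau_1,\dots,\tau_T$ on the compact space $[0,\infty]$.

Let $\mathcal A$ be the set of Lipschitz paths $\gamma:[0,\infty)\to\mathcal S$ with $\gamma(0)=p$ and
$$\sum_{i:\ \gamma_i>0}\frac{\dot\gamma_i^2}{\gamma_i}\le1\quad\text{almost everywhere}.$$
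These are the paths of speed at most one in the Fisher information metric (Rao 1945). Finally, let $g^*=\max_{\mathcal S}g$. The next theorem does not require regularity.

**Theorem 4.1.** *If $\log T=o(\sqrt n)$ and $\mu_n$ converges weakly to $\mu$, then $V/T$ converges in probability to*
$$J(\mu)=\sup_{\gamma\in\mathcal A}\int_{[0,\infty)}g(\gamma(\tau))\,\mu(d\tau)+\mu(\{\infty\})\,g^* .$$

*Proof.* See Appendix A. □

We call the robust value *consistent* if $(V-\bar V)/T\to0$ in probability.

**Theorem 4.2.** *The robust value is consistent if $\sum_{t\le T}n_t^{-3/2}\to0$. If $p$ is nondegenerate and $\log T=o(\sqrt n)$, this condition is also necessary.*

*Proof.* Sufficiency follows from the first statement of Theorem 3.1.

For necessity, pass to a subsequence on which $\Gamma_T$ is bounded away from zero and $\mu_n$ converges to some $\mu$. The terms of $\Gamma_T$ are nonincreasing, so $\Gamma_t\ge\Gamma_T/2$ for $t\ge T/2$. By (11), $\mu((0,\infty])\ge1/2$.

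Consider independent demands with a distribution $P$ near $p$. Apply (4) and Lemma 3.3 with $\phi_t(y)=\langle U(y)-\bar U,P-p\rangle$, and absorb the indicator terms as in (10). Dividing by the horizon and letting it grow gives
$$g(P)\ge g(p)+\langle\bar U,P-p\rangle-C|P-p|^2 .$$
Since $\sigma>0$, the vector $\bar U$ is not constant. Hence $g>g(p)$ on some short segment starting at $p$, except at $p$ itself. A path that traverses this segment slowly and then stops shows that $J(\mu)>g(p)$. By Theorem 4.1, the value is not consistent. □

Thus the cumulative rule is consistent for all growing horizons. So is the rule $n_t=\max(n,\lceil t^\alpha\rceil)$ with $2/3<\alpha\le1$. For $\alpha\le2/3$ and nondegenerate $p$, the latter rule fails at $T=\lfloor n^{3/2}\rfloor$.

**Corollary 4.1.** *Consider the moving rule with $\log T=o(\sqrt n)$ and $T/n^{3/2}\to a$. Then $V/T$ converges in probability to $g(p)$ if $a=0$, to $g^*$ if $a=\infty$, and otherwise to*
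$$\sup_{\gamma\in\mathcal A}\frac1{2\chi a}\int_0^{2\chi a}g(\gamma(\tau))\,d\tau .$$

*Proof.* The renewal theorem gives $\rho_k=2/(n+1)$ for $k\ge1$. Hence $\tau_t=2\chi t/((n+1)\sqrt n)$, and Theorem 4.1 applies. □

As an example, let demand be $0$ or $1$, with $K=c=0$ and $1\in\mathcal Y$. If $q$ is the probability of a unit demand, then $g=\min\{bq,h(1-q)\}$. Writing $q=\sin^2\varphi$ turns the speed limit into $|\dot\varphi|\le1/2$. Suppose that the true probability $\sin^2\varphi_0$ is below $\sin^2\varphi^*=h/(h+b)$, with both angles in $(0,\pi/2)$. Then the limit in Corollary 4.1 is
$$\frac ba\int_0^a\sin^2\big(\min\{\varphi_0+\chi v,\varphi^*\}\big)\,dv .$$
It increases from the true cost to $bh/(b+h)$ as $a$ grows.

## 5. Performance of the Robust Policy

We now run a robust policy against independent demands with distribution $p$. Its *regret* is its expected cost, averaged also over the data, minus $\bar V$. The policy is computed from cost-to-go functions that may be wrong by an amount of order $T$. Nevertheless, the following bound holds without regularity.

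**Theorem 5.1.** *There is a constant $C$ such that, for every window rule and every $T\le e^{n/C}$, every robust policy has regret at most $C(1+T/\sqrt n)$.*

*Proof.* Let $\pi$ be a robust policy. By (4), it suffices to bound $E\sum_t\Delta_t$ along $\pi$. Put $\ell=\lceil\sqrt n\rceil$, and set $\Delta_j=0$ for $j>T$.

We claim that there are constants $C_1,\alpha_0>0$ with the following property. If $n^{-1/2}\le\alpha\le\alpha_0n^{-1/4}$ and the history satisfies $|\hat p_t-p|\le\alpha$, then under the true distribution
$$\Pr\Big(\sum_{j=t}^{t+\ell-1}\Delta_j>C_1\ell\alpha\ \Big|\ \mathbf d_t\Big)\le\frac12. \tag{12}$$

To prove this, let $\pi'$ use $y^*$ for $\ell$ periods from $t$ and then follow $\pi$. Let $Q$ be a worst admissible law for $\pi'$ from the current state. The expected cost of $\pi$ under $Q$ is at most $V_t$, which is at most the expected cost of $\pi'$ under $Q$.

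By (1), $\hat p_j$ and $P_j$ are within $C\alpha$ of $p$ for $t\le j\le t+\ell$. For small $\alpha_0$, Lemma 2.3 therefore applies at time $t+\ell$ with $\eta=\kappa(p)/2$. Given the bound on $T$, the expected costs of the two policies from that time on differ by at most $C$. Applying (4) to both policies over the first $\ell$ periods gives
$$E_Q\sum_{j=t}^{t+\ell-1}\Delta_j\le C(1+\ell\alpha)\le2C\ell\alpha .$$
For large $C_1$, the event in (12) thus has $Q$-probability at most $1/4$. The relative entropy of these $\ell$ demands under $Q$, with respect to the true law, is at most $C\ell\alpha^2\le2C\alpha_0^2$. For small $\alpha_0$, Pinsker's inequality bounds the total variation distance by $1/4$. This proves (12).

Now divide the horizon into blocks of $\ell$ periods. For a block starting at $t$, let $\alpha=|\hat p_t-p|+4/\sqrt n$. Every histogram in the block is within $\alpha$ of $p$.

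Suppose first that $\alpha\le\alpha_0n^{-1/4}$. Accumulate the $\Delta_j$, and restart the sum whenever it exceeds $C_1\ell\alpha$. By (12), there are $m$ or more restarts in the block with probability at most $2^{-m}$. The conditional expectation of the block total is therefore at most $C\ell\alpha$. If $\alpha>\alpha_0n^{-1/4}$, we bound the total by $C\ell$.

Under the true distribution $E\alpha^2\le C/n$, so the second case has probability at most $C/\sqrt n$. Each block thus contributes at most $C$ in expectation. There are at most $1+T/\sqrt n$ blocks. □

At longer horizons the policy can fail, because the model starts to guard against stock that will never be sold.

**Proposition 5.1.** *Let demand be $1$ with probability $3/4$ and $0$ otherwise. Let $\mathcal Y=\{0,1\}$, $K=c=0$, $h=2$ and $b=1$, and use the moving rule with standard radii. There is a constant $C_0$ such that, if $T\ge e^{2C_0n}$ and $n\to\infty$, the regret of every robust policy is $(1/4+o(1))T$.*

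*Proof.* Under the true distribution, level $1$ costs $1/2$ per period and level $0$ costs $3/4$.

Let $B_t(\mathbf d_t)$ be the inner maximum of (2) at $y=1$ minus that at $y=0$. Then $V_t(1,\cdot)-V_t(0,\cdot)=B_t^+$ and $V_t(-1,\cdot)=V_t(0,\cdot)$. Evaluating both inner expectations at the maximizer for $y=0$ gives
$$B_t(\mathbf d_t)\ge z\,B_{t+1}([\mathbf d_t,0])^+-1,$$
where $z$ is the probability of zero demand under a member of $\mathcal P_t$. If the window holds $j\ge1$ zeros, the test implies $(j-nz)^2\le\chi^2nz$. Hence $z\ge j/(n(2+\chi^2))$.

After $n$ consecutive zeros, the adversary may keep demand at zero forever. A stocked unit then costs $2$ per period, whereas never stocking costs at most $1$. Thus $B_{t+n}^+\ge T-t-n$ on that history. Starting from any window that contains a zero, $n$ iterations give
$$B_t\ge(T-t-n)\frac{(n-1)!}{n^n(2+\chi^2)^n}-n .$$
For a suitable $C_0$, this is positive whenever $T-t\ge e^{C_0n}$.

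In those periods, $y_t=1$ requires either a window without zeros or a unit left over from the previous period. Under the true distribution,
$$\Pr(y_t=1)\le(3/4)^n+\tfrac14\Pr(y_{t-1}=1).$$
The expected fraction of periods with $y_t=1$ therefore tends to zero. □

## 6. Conclusions and Extensions

When a robust model updates its histogram, the adversary's past distortions become evidence. For nondegenerate instances without a fixed cost, a cumulative histogram doubles the premium over long horizons, and the threshold $\chi^2n/n_t$ corrects this. A moving histogram has two breakdown scales: $n^{3/2}$ for the value and, in the worst case, $e^{\Theta(n)}$ for the policy.

Several cases remain open. We have not treated discounting or a number of bins that grows with $n$. The expansion (8) excludes ties, and Theorem 4.1 does not cover horizons beyond $\log T=o(\sqrt n)$. We have also not measured how accurate the limits are at small sample sizes.

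## A. Appendix: Convergence of the Robust Value over Long Horizons

We prove Theorem 4.1 and keep its assumptions throughout. The first step removes the inventory decisions. The second determines how the adversary can move the histogram.

### A.1 Reduction to the Histogram

Let $F$ be the maximum of $E'\big[T^{-1}\sum_{t\le T}g(\hat p_t)\big]$ over admissible laws.

**Proposition A.1.** *$V/T-F\to0$ in probability.*

*Proof.* Fix $\eta\in(0,\kappa(p))$ and an integer $\ell$. Divide the horizon into blocks of $\ell$ periods; an incomplete last block is negligible. Let $q$ be the histogram at the start of a block. By (1), the conditional law of the block's demands is within $o(1)$ in total variation of $\ell$ independent draws from $q$. Also $g(\hat p_t)=g(q)+o(1)$ within the block. Both estimates are uniform over histories and admissible laws. Call the block *high* if $\kappa(q)\ge\eta$, and *low* otherwise.

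By Lemma 2.2, any policy pays at least $\ell g(q)-C/\eta-o(1)$ in expectation in a high block. In a low block it pays at least $0\ge\ell g(q)-C\eta\ell$. Hence
$$V/T\ge F-C\eta-C/(\eta\ell)-o(1).$$

For the reverse inequality, use an optimal $\ell$-period policy for $q$ in high blocks, and the rule $y=\max(x,0)$ in low blocks. A high block costs at most $\ell g(q)+C/\eta+o(1)$ in expectation.

In a low block, a period with $x_t\le0$ costs nothing unless it opens the block or $d_{t-1}+d_t>0$. These periods cost at most $C(1+\eta\ell)+o(1)$ per block in expectation.

Periods of low blocks with $x_t>0$ occur only within the depletion time from the start of a maximal run of low blocks. With probability tending to one, the data make the first block high. Every such run then follows a high block, so for large $n$ it starts with $\kappa(q)\ge\eta/2$. By Lemma 2.3, these periods cost at most a constant $C'_\eta$ per run in expectation. Therefore
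$$V/T\le F+C\eta+(C/\eta+C'_\eta)/\ell+o(1).$$
Let $n\to\infty$, then $\ell\to\infty$, and then $\eta\to0$. □

### A.2 Motion of the Histogram

We use the Azuma–Hoeffding inequality in the following form. For deterministic coefficients $a_k$,
$$\Pr\Big(\Big|\sum_ka_k\xi_k\Big|>z\Big)\le2M\exp\Big(-\frac{z^2}{2M\sum_ka_k^2}\Big). \tag{13}$$
Define
$$Z_t=p+\sum_{k<t}\rho_k(\xi_k+u_k),\qquad N_t=\sum_{k\le t}\rho_k\xi_k .$$
By (6), $\hat p_t-Z_t=\sum_{k<t}(r_{tk}-\rho_k)(\xi_k+u_k)$. Lemma 3.1, inequality (13) and a union bound give, uniformly over admissible laws,
$$\Pr\Big(\max_{t\le T}|\hat p_t-Z_t|>n^{-1/16}\Big)\le CT\exp(-n^{7/8}/C)\to0. \tag{14}$$
Lemma 3.1 also gives
$$\sum_{k\le0}\rho_k^2\le\frac Cn,\qquad \frac{\rho_t}{\varepsilon_t}\le\frac C{\sqrt n},\qquad \tau_t-\tau_{t-1}\le\frac C{n^{3/2}}. \tag{15}$$

**Proposition A.2.** *For every $\eta>0$ and every sequence of admissible laws, $T^{-1}\sum_tg(\hat p_t)\le J(\mu)+\eta$ with probability tending to one.*

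*Proof.* By (15), $E|N_t|^2\le C(1+\tau_t)/\sqrt n$. Doob's inequality and (14) therefore provide events of probability tending to one on which two bounds hold:

- $|\hat p_t-Z_t|\le n^{-1/16}$ for all $t\le T$;
- $|N_t|\le n^{-1/16}$ for all $0\le t\le T$ with $\tau_t\le n^{1/4}$.

Choose any one outcome from each event. It suffices to bound the upper limit of the averages along these outcomes by $J(\mu)$. Pass to a subsequence that attains this upper limit.

Let $\gamma_n$ be the piecewise linear path with $\gamma_n(\tau_t)=p+\sum_{k=1}^t\rho_ku_k$, held constant after $\tau_T$. On $(\tau_{t-1},\tau_t)$ its slope is $u_t/\varepsilon_t$. By (1), this slope has norm at most one and satisfies $\langle f,\dot\gamma_n\rangle\le\sigma_{P_t}(f)$ for all $f$. Along a further subsequence, $\gamma_n$ converges locally uniformly to a Lipschitz path $\gamma$ with $\gamma(0)=p$.

Since $Z_t=\gamma_n(\tau_{t-1})+N_{t-1}$, both $\hat p_t-\gamma(\tau_t)$ and $P_t-\gamma(\tau_t)$ tend to zero uniformly on bounded ranges of $\tau_t$. Hence $\gamma$ takes values in $\mathcal S$, and
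$$\langle f,\gamma(\tau'')-\gamma(\tau')\rangle\le\int_{\tau'}^{\tau''}\sigma_{\gamma(\tau)}(f)\,d\tau\qquad\text{for all }f\text{ and }\tau'<\tau''.$$
At every $\tau>0$ where $\gamma$ is differentiable, we thus have $\langle f,\dot\gamma\rangle\le\sigma_\gamma(f)$ for all $f$. Moreover, $\dot\gamma_i=0$ there if $\gamma_i=0$. Choosing $f_i=\dot\gamma_i/\gamma_i$ on the support of $\gamma(\tau)$ shows that $\gamma\in\mathcal A$.

If $L<\infty$ is not an atom of $\mu$, the upper limit is at most
$$\int_{[0,L]}g(\gamma(\tau))\,\mu(d\tau)+g^*\mu((L,\infty]).$$
Let $L\to\infty$. □

**Proposition A.3.** *For every $\eta>0$ there is a sequence of admissible laws under which $T^{-1}\sum_tg(\hat p_t)\ge J(\mu)-\eta$ with probability tending to one.*

*Proof.* We first choose a target path. The map $q\mapsto(2\sqrt{q_i})_i$ sends $\mathcal S$ to an orthant of a sphere. A great-circle arc in this orthant, traversed at unit speed, pulls back to a path that obeys the speed limit. Any two distributions can therefore be joined in finite time.

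Take a nearly optimal path in $\mathcal A$ and a time $L$ for which $\mu((L,\infty))$ is small. After time $L$, redirect the path to a maximizer of $g$ and stop there. Then replace the path $\gamma$ by $(1-\theta)\gamma+\theta p$ for a small $\theta>0$. The resulting path, again denoted by $\gamma$, is eventually constant and satisfies
$$\gamma_i\ge\theta p_{\min},\qquad \sum_i\frac{\dot\gamma_i^2}{\gamma_i}\le1-\theta,\qquad \int_{[0,\infty]}g(\gamma)\,d\mu\ge J(\mu)-\frac\eta2 .$$

The adversary uses the distortion
$$u_t=\varepsilon_t\Big[\frac{\gamma(\tau_t)-\gamma(\tau_{t-1})}{\tau_t-\tau_{t-1}}+\gamma(\tau_{t-1})-Z_t\Big] \tag{16}$$
if it gives a member of $\mathcal P_t$, and uses $u_t=0$ otherwise. Define $Y_1=N_0$ and
$$Y_{t+1}=(1-\rho_t\varepsilon_t)Y_t+\rho_t\xi_t .$$
If (16) has been used in all periods before $t$, then $Z_t-\gamma(\tau_{t-1})=Y_t$.

Each $Y_t$ is a combination of the $\xi_k$ with deterministic coefficients. Let $\omega_t$ be the sum of their squares. For large $n$,
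$$\omega_{t+1}\le(1-\rho_t\varepsilon_t)\,\omega_t+\rho_t\varepsilon_t\cdot\frac{\rho_t}{\varepsilon_t},$$
so (15) gives $\omega_t\le C/\sqrt n$ for all $t$. Fix $\alpha>0$. By (13), (14) and $\log T=o(\sqrt n)$, with probability tending to one we have $|Y_t|\le\alpha$ and $|\hat p_t-Z_t|\le\alpha$ for all $t\le T$.

We show by induction that (16) is always used on this event, provided that $\alpha$ is small and $n$ is large. Suppose it has been used before $t$, and let $P=\hat p_t+u_t$ with $u_t$ from (16). The coordinates of $P$ sum to one. Also, $P$ is within $2\alpha+o(1)$ of $\gamma(\tau)$ for every $\tau\in[\tau_{t-1},\tau_t]$, so its coordinates are positive. The difference quotient in (16) is an average of $\dot\gamma$ over this interval. The triangle inequality then gives
$$\Big(\sum_i\frac{u_{t,i}^2}{P_i}\Big)^{1/2}\le\varepsilon_t\Big(\sqrt{1-\theta}+C_\theta\big(\alpha+o(1)\big)\Big)\le\varepsilon_t ,$$
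where $C_\theta$ depends only on $\theta$ and $p$. Thus $P\in\mathcal P_t$, which completes the induction.

It follows that $|\hat p_t-\gamma(\tau_t)|\le2\alpha+o(1)$ for all $t\le T$. Since $g\circ\gamma$ is continuous on $[0,\infty]$, the average $T^{-1}\sum_tg(\gamma(\tau_t))$ converges to $\int g(\gamma)\,d\mu$. Uniform continuity of $g$ completes the proof for small $\alpha$. □

Since $g$ is bounded, taking conditional expectations in Propositions A.2 and A.3 shows that $F\to J(\mu)$ in probability. Together with Proposition A.1, this proves Theorem 4.1.

## Online Supplement

**Proof of Lemma 2.1.** Given a policy with arbitrary integer levels $y_t$, define a new policy by $y'_t=\max(x'_t,y_t)$ if $y_t\in\mathcal Y$, and $y'_t=\max(x'_t,0)$ otherwise. By induction, $y'_t\in\mathcal Y$ and $y'_t\le\max(y_t,0)$. We compare the costs on a fixed demand path.

If $y_t\in\mathcal Y$, then $y_t\le y'_t\le\max(y_t,0)$, so $H(y'_t-d_t)\le H(y_t-d_t)$. The bounds on $y_{\min}$ and $y_{\max}$ give the same inequality when $y_t\notin\mathcal Y$. If the new policy orders in a period of the latter kind, then $y'_t=0$ and the saving in $H$ is at least $K$.

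Suppose that $y_t\in\mathcal Y$ and only the new policy orders. Then $x'_t<x_t$, which forces $y_{t-1}>y_{\max}$. We charge this order to the one with which the original policy began that excursion above $y_{\max}$.

The total unit costs differ by $c(y'_T-y_T)\le cz$, where $z=y_T^-$. Levels fall by at most $D_M$ per period. If $z$ is large, each of the last $\lfloor z/(2D_M)\rfloor$ periods therefore has an unused saving of at least $bz/2-K$. These savings exceed $cz$ unless $z\le C$. The new policy thus costs at most $C$ more than the original one on every path. □

**Proof of Lemma 3.1.** Consider a sequence $(a_j)$ such that $a_t$ is the average of the sequence over $W_t$ for every $t\ge t_*$, where $t_*\ge1$. For each such $t$, all terms from $a_t$ on lie between the minimum and the maximum over $W_t$. If the window grows at $t$, then $a_{t+1}=a_t$. If it slides, then
$$a_{t+1}=a_t+(a_t-a_{t-n_t})/n_t .$$
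Let $I=\{t\ge t_*:t-n_t\le t_*\}$. The window slides at most $n_{t_*}$ times between two elements of $I$. If the sequence is nonnegative on $W_{t_*}$, it follows that
$$a_{t'}\le(1+1/n_{t_*})^{n_{t_*}}a_t\le e\,a_t\qquad\text{for }t\le t'\text{ in }I. \tag{17}$$
Either $I$ is infinite, or it contains the window of its last element. In both cases, all $a_t$ with $t\ge t_*$ lie between the infimum and the supremum over $I$.

Apply (17) to $a-\min_{W_{t_*}}a$ and to $\max_{W_{t_*}}a-a$. This bounds increases and decreases, respectively, and gives
$$\operatorname*{osc}_{t\ge t_*}a_t\le(1-1/e)\operatorname*{osc}_{j\in W_{t_*}}a_j, \tag{18}$$
where osc denotes the supremum minus the infimum.

Now take $a_j=r_{jk}$ and $t_*=\max(k+1,1)$. On $W_{t_*}$ this sequence is the indicator of $k$, so $a_{t_*}=1/n_{k+1}$. The upper bound on $r_{tk}$ follows from (17). For $k\ge1$, the sequence does not decrease while $k$ remains in the window, because only zero terms are discarded. Every later term is an average of terms with indices above $k$. This proves the lower bound.

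Fix $t$. Set $t_0=t$, and set $t_{j+1}=t_j-n_{t_j}$ as long as $t_j\ge1$. The windows $W_{t_j}=\{t_{j+1},\dots,t_j-1\}$ are disjoint. Call $W_{t_j}$ block $j$, and let any remaining data indices form one last block. If $k$ lies in block $j$, applying (18) successively at $t_{j-1},\dots,t_0$ gives
$$\operatorname*{osc}_{t'\ge t}r_{t'k}\le(1-1/e)^j\,e/n_{k+1}.$$
If the window slides infinitely often, then $j\to\infty$ as $t\to\infty$ with $k$ fixed. Otherwise $r_{tk}$ is eventually constant in $t$. Thus $\rho_k$ exists, and the last display also bounds $|r_{tk}-\rho_k|$.

The left endpoints of the windows are nondecreasing. Hence the $i$th element $k$ of any block satisfies $n_{k+1}\ge\max(n,i)$. The sums of $n_{k+1}^{-2}$ and of $n_{k+1}^{-3/2}$ over a block are therefore at most $2/n$ and $3/\sqrt n$, respectively. Summing the geometric factors over the blocks, and using $n_k\ge n_{k+1}/2$, proves the two remaining estimates. □
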